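\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbb X}
\newcommand{\Xe}{\mathbb X^{\mathrm{ext}}}
\newcommand{\F}{\mathcal F}
\newcommand{\dm}{d_{\max}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{\LARGE \bf A Short Proof of Convergence under Revision Rate Tuning\\ in Contractive Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a multi-agent decision problem, posed by Park, in which agents follow the Smith protocol and leave the game for a fixed time whenever they change strategies. Park's main theorem states that, in a contractive game with a bounded payoff derivative, the population state converges to the Nash equilibrium set when a tuning algorithm lowers the revision rate infinitely often. We give a shorter, self-contained proof. We evaluate the usual storage function at the state that counts every agent in transition at its destination, and we examine only the instant at which this function peaks between two updates. The proof needs no bound on the derivative of the population in transition, and it uses contractivity only on the simplex.
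\end{abstract}

\section{Introduction}
Consider a large population of agents that move toward better-paying strategies but need time to complete each move, as robots do when they travel between tasks. Such delays can make the population oscillate. Working in the population game formalism \cite{sandholm}, Park \cite{park} proposed an algorithm that lowers the rate of strategy revision, and showed that it restores convergence to the Nash equilibrium set for the Smith protocol in contractive games.

The proof in \cite{park}, the only one we know of, differentiates a storage function along the state $x$ of the agents currently in the game. This brings in the derivative of the population $y$ in transition, which has to be bounded by the square of the revision rate. That bound requires the rate to have been constant for some time, so a window after each update is treated separately. Two more lemmas turn small dissipation into small storage, and vanishing revision flows into convergence.

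As our main contribution, we shorten the proof by differentiating along $z=x+y$, whose equation contains no delayed term. The sum $x+y$ already appears in \cite[Eq.~(14)]{park}, but the storage function is not evaluated there. That function is the Lyapunov function of Smith \cite{smith}, further developed in \cite{hs,fox}, and our two lemmas adapt the computations in those works. Counting material in transit is customary in compartmental models \cite{gyori}, and our argument at the peak is of the kind used in input-to-state stability \cite{sontag}. Also related are \cite{kara}, which compares the aggregate state of a model with sub-strategies to the standard dynamics in strictly contractive games, and \cite{park24}, which lowers the revision rate to counter payoff estimation errors.

Our proof differs from that of \cite{park} in two respects: \textbf{(i)} it bounds only $y$, which takes one line, and never $\dot y$, and \textbf{(ii)} it handles the whole interval between two updates at once. The results, for the Smith protocol with constant delays in contractive games with a bounded derivative, are as follows.
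\begin{itemize}
\item We prove \cite[Theorem~1]{park}, which concerns an infinite sequence of updates. As a by-product, the bound on the storage function in terms of the preceding rate $\lambda$ improves from $O(\lambda^{1/2})$ to $O(\lambda^{2/3})$.
\item As a supplement that the theorem does not need, we prove convergence when the algorithm stops at a positive rate, provided that its constant $M$ is at least the value given in \cite{park}.
\end{itemize}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:tuning} recalls the algorithm and states the results, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\paragraph*{Notation} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $[a]_+=\max\{a,0\}$. Constants implied by $O(\cdot)$ depend neither on time nor on the update index $k$.

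\section{Problem Description}\label{sec:problem}
The model is that of \cite{park}, with the revision rate factored out of the vector field and the storage function.

\subsection{Population Games and the Smith Protocol}
There are $n\ge2$ strategies. Let
\begin{align*}
\X&=\{w\in\mathbb R^n_+ \mid \textstyle\sum_i w_i=1\},\\
\Xe&=\{w\in\mathbb R^n_+ \mid \textstyle\sum_i w_i\le1\}.
\end{align*}
A game is a payoff function $\F:\Xe\to\mathbb R^n$. Its Nash equilibrium set $\mathbb{NE}(\F)$ consists of the $w\in\X$ with $(w-v)^T\F(w)\ge0$ for all $v\in\X$.

\begin{assumption}\label{as:game}
The function $\F$ is differentiable with $\|D\F\|\le B$ on $\Xe$, and it is \textit{contractive}:
\begin{equation}\label{eq:contractive}
(w-v)^T(\F(w)-\F(v))\le0,\quad \forall w,v\in\X .
\end{equation}
\end{assumption}

Under the Smith protocol, a revising agent switches from $i$ to $j$ with probability
\[
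\rho_{ij}(w)=\varrho\,[\F_j(w)-\F_i(w)]_+ ,
\]
where $\varrho>0$ is small enough that $\sum_j\rho_{ij}\le1$ on $\Xe$. The net flow at unit revision rate is
\begin{equation}\label{eq:V}
V(w)=\textstyle\sum_{i,j}w_i\,\rho_{ij}(w)\,(e_j-e_i).
\end{equation}

\subsection{Storage Function and Dissipation}
For $w\in\Xe$, let $s_i(w)=\frac1{2\varrho}\sum_j\rho_{ij}(w)^2$. The \textit{storage function} and the \textit{dissipation} are
\[
S(w)=s(w)^Tw,\qquad G(w)=-s(w)^TV(w).
\]
In the notation of \cite{park}, $V$, $S$, $s$, and $G$ are $\bar{\mathcal V}$, $\bar{\mathcal S}$, $\nabla_x\bar{\mathcal S}$, and $-\nabla_x^T\bar{\mathcal S}\,\bar{\mathcal V}$, evaluated at $(w,\F(w))$.

Since $\Xe$ is convex and compact, $\F$ is bounded and Lipschitz on it. So are $V$, $s$, $S$, and $G$, which are built from $w$ and $\F(w)$ by sums, products, and positive parts.

\subsection{Time Delays in Strategy Revision}
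A switch from $j$ to $i$ takes time $d_{ji}\ge0$, and $\dm=\max_{i,j}d_{ji}>0$. Let $\lambda(t)\ge0$ be the revision rate, which is piecewise constant. The agents in the game are described by a continuous trajectory $x(t)\in\Xe$ with $x(0)\in\X$, and $y_i(t)$ is the portion of the population on its way to strategy $i$. With $z=x+y$, the state equations \cite[Eqs.~(13), (14), (22)]{park} read, in integrated form,
\begin{align}
y_i(t)&=\sum_j\int_{t-d_{ji}}^t\lambda(\tau)\,x_j(\tau)\,\rho_{ji}(x(\tau))\,\mathrm d\tau,\label{eq:y}\\
z(t)&=x(0)+\int_0^t\lambda(\tau)\,V(x(\tau))\,\mathrm d\tau,\label{eq:z}
\end{align}
where the integrands are zero for $\tau<0$.

Two observations follow at once. First, $z(t)\in\X$, because $x,y\ge0$ and the entries of $V$ sum to zero. Second, $\sum_{i,j}x_j\rho_{ji}\le1$, so \eqref{eq:y} gives
\begin{equation}\label{eq:ybound}
\|y(t)\|\le\sum_i y_i(t)\le \dm\sup_{t-\dm\le\tau\le t}\lambda(\tau).
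\end{equation}

\begin{problem}
Show that the tuning algorithm of \cite{park} yields
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\ \inf_{w\in\mathbb{NE}(\F)}\|x(t)-w\|=0 .
\end{equation}
\end{problem}

\section{Tuning the Revision Rate}\label{sec:tuning}
Fix $\delta\in(0,1/2)$ and $M>0$, and define the bounded function
\[
f(w)=M\big(B\|V(w)\|+\|s(w)\|\big).
\]
The value of $M$ in \cite{park} is
\begin{equation}\label{eq:M}
M_0=n(1+2\varrho B\sqrt n)\Big(\textstyle\sum_i\big(\sum_jd_{ji}\big)^2\Big)^{1/2}.
\end{equation}

\noindent\rule{\columnwidth}{1pt}
\noindent\textbf{Algorithm 1 (Park \cite{park}):} Start with $t_0=0$ and $\lambda_0>0$. Keep the rate $\lambda_k$ from time $t_k$ until a time $t\ge t_k+2\dm$ at which
\begin{itemize}
\item[(C1)] $f(x(t))>0$, and
\item[(C2)] $(1-\delta)\,G(x(t))\le\lambda_k f(x(t))$.
\end{itemize}
Then put $t_{k+1}=t$ and $\lambda_{k+1}=G(x(t))/(2f(x(t)))$. If no such time exists, the algorithm \textit{terminates} at rate $\lambda_k$.

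\noindent\rule{\columnwidth}{1pt}

\begin{remark}[Rates and update times]\label{rem:rates}
We have $G\ge0$ by Lemma~\ref{lem:G} below, so (C2) gives $0\le\lambda_{k+1}\le\lambda_k/(2-2\delta)$, where $2-2\delta>1$. An infinite sequence of updates therefore satisfies $\lambda_k\downarrow0$ and $t_k\to\infty$.
\end{remark}

\subsection{Convergence Analysis}
The first assertion below is the main theorem of \cite{park}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:game}, let $\{\lambda_k\}_{k=1}^\infty$ be an infinite sequence of rates generated by Algorithm~1, with any $M>0$. Then \eqref{eq:goal} holds. Moreover,
\begin{equation}\label{eq:rate}
S(x(t))=O(\lambda_{k-1}^{2/3}),\quad t\in[t_k,t_{k+1}],\ k\ge1 .
\end{equation}
\end{theorem}

We use two lemmas. The first says that the storage is small wherever the dissipation is small. The second says that the dissipation is small whenever $S(z)$ is not decreasing, the rate is positive, and $y$ is small.

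\begin{lemma}\label{lem:G}
On $\Xe$, it holds that $G\ge\sqrt{2\varrho/n}\;S^{3/2}$.
\end{lemma}

\begin{lemma}\label{lem:dS}
Under Assumption~\ref{as:game}, on any time interval where the rate is a constant $\lambda$,
\begin{equation}\label{eq:dS}
\ddt S(z)\le\lambda\big(E-G(x)\big),
\end{equation}
with one-sided derivatives at the endpoints, where
\[
E=\big(\|s(z)-s(x)\|+B\|V(z)-V(x)\|\big)\|V(x)\| .
\]
\end{lemma}

\begin{remark}[Contractivity off the simplex]
The estimate \cite[Eq.~(18)]{park} applies the differential form of \eqref{eq:contractive} at $x(t)$, which may lie outside $\X$. This asks for more than \eqref{eq:contractive}. For example, $\F(w)=(1-\sum_iw_i)\,w$ vanishes on $\X$, yet $v^TD\F(w)v>0$ for all $w\in\Xe\setminus\X$ and all $v\ne0$ with $\sum_iv_i=0$. Since $z(t)\in\X$, we need only \eqref{eq:contractive}.
\end{remark}

Termination is outside the scope of the theorem, and \cite{park} discusses it separately in its Remark~3. For a positive final rate, the same two lemmas cover it.

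\begin{proposition}\label{prop:stop}
Under Assumption~\ref{as:game}, if $M\ge M_0$ and Algorithm~1 terminates at a positive rate, then \eqref{eq:goal} holds.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}
We gave a short proof of Park's convergence theorem for the delayed Smith dynamics in contractive games by counting agents in transition at their destinations. The proof of Theorem~\ref{thm:main} uses only three features of the algorithm: the rates decrease to zero, the updates are at least $\dm$ apart, and $G(x(t_k))=O(\lambda_{k-1})$. Any other tuning rule with these features inherits the theorem, which leaves room to look for rules that converge faster.

\appendix
\subsection{Proof of Lemma~\ref{lem:G}}
Fix $w\in\Xe$ and omit it as an argument. By \eqref{eq:V},
\[
G=\textstyle\sum_{i,j}w_i\,\rho_{ij}\,(s_i-s_j).
\]
Every term is nonnegative: if $\rho_{ij}>0$, then $\F_j>\F_i$, so $\rho_{jl}\le\rho_{il}$ for all $l$, and hence $s_j\le s_i$. Let $b$ be a strategy with the highest payoff. Then $s_b=0$ and $s_i\le\frac n{2\varrho}\rho_{ib}^2$. Keeping only the terms with $j=b$, we get
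\[
G\ge\sum_iw_i\rho_{ib}s_i\ge\sqrt{\tfrac{2\varrho}n}\sum_iw_is_i^{3/2}\ge\sqrt{\tfrac{2\varrho}n}\,S^{3/2},
\]
where the last step is H\"older's inequality with $\sum_iw_i\le1$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:dS}}
By \eqref{eq:z}, $\dot z=\lambda V(x)$. If $\lambda=0$, both sides of \eqref{eq:dS} vanish, so let $\lambda>0$. Put $q(t)=\F(z(t))$, so that $\|\dot q\|\le\lambda B\|V(x)\|$. Apply \eqref{eq:contractive} to $z(t+h)$ and $z(t)$, divide by $h^2$, and let $h\to0$. This gives $\dot z^T\dot q\le0$, that is, $V(x)^T\dot q\le0$.

The derivative of $\frac12[a]_+^2$ is $[a]_+$, so $\ddt s_i(z)=\sum_j\rho_{ij}(z)(\dot q_j-\dot q_i)$. Using \eqref{eq:V}, we obtain
\begin{align*}
\ddt S(z)&=\lambda\,s(z)^TV(x)+V(z)^T\dot q\\
&\le-\lambda G(x)+\lambda\big(s(z)-s(x)\big)^TV(x)\\
&\qquad+\big(V(z)-V(x)\big)^T\dot q .
\end{align*}
By the Cauchy--Schwarz inequality, the last two terms add up to at most $\lambda E$. \hfill$\blacksquare$

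\subsection{Proof of Theorem~\ref{thm:main}}
Fix $k\ge1$ and let $I=[t_k,t_{k+1}]$. By \eqref{eq:ybound} and Remark~\ref{rem:rates}, $\|z-x\|=\|y\|\le\dm\lambda_{k-1}$ on $I$. Since $s$, $V$, and $S$ are bounded and Lipschitz,
\begin{equation}\label{eq:close}
E=O(\lambda_{k-1}),\quad |S(z)-S(x)|=O(\lambda_{k-1})\quad\text{on } I.
\end{equation}

Let $\tau$ be the earliest point of $I$ at which $S(z(\cdot))$ attains its maximum over $I$. We claim that
\[
G(x(\tau))=O(\lambda_{k-1}).
\]
If $\tau=t_k$, this is (C2), because $f$ is bounded. If $\tau>t_k$, then $z$ is not constant on $I$, so $\lambda_k>0$. The left derivative of $S(z(\cdot))$ at $\tau$ is nonnegative, so Lemma~\ref{lem:dS} gives $G(x(\tau))\le E(\tau)=O(\lambda_{k-1})$, as claimed.

By \eqref{eq:close}, the choice of $\tau$, and Lemma~\ref{lem:G}, every $t\in I$ satisfies
\[
S(x(t))\le S(x(\tau))+O(\lambda_{k-1})=O(\lambda_{k-1}^{2/3}),
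\]
which is \eqref{eq:rate}. Since $\lambda_k\to0$ and $t_k\to\infty$, we have $S(x(t))\to0$ and $y(t)\to0$.

Consequently, every limit point $w$ of $x(t)$ lies in $\X$ and satisfies $S(w)=0$. The latter means that $w_i>0$ only if $\F_i(w)=\max_j\F_j(w)$, so $w\in\mathbb{NE}(\F)$. As $\Xe$ is compact, \eqref{eq:goal} follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:stop}}
Let $\lambda=\lambda_k>0$ be the final rate, and let $t\ge t_k+2\dm$. One of (C1) and (C2) fails at $t$, and in either case $\lambda f(x)\le(1-\delta)G(x)$. We first check that $E\le\lambda f(x)$.

Put $\eta=\lambda\dm$ and $r=\max_i\sum_j\rho_{ij}(x)$. By \eqref{eq:ybound}, $\sum_iy_i\le\eta$, so $|\rho_{ij}(z)-\rho_{ij}(x)|\le\sqrt2\,\varrho B\eta$. Factoring the differences of squares in $s_i(z)-s_i(x)$ and using $\sum_j\rho_{ij}\le1$ gives
\[
\|s(z)-s(x)\|\le\sqrt{2n}\,B\eta\le nB\eta .
\]
From \eqref{eq:V} and the identity
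\[
z_i\rho_{ij}(z)-x_i\rho_{ij}(x)=y_i\rho_{ij}(x)+z_i\big(\rho_{ij}(z)-\rho_{ij}(x)\big),
\]
we get $\|V(x)\|\le\sqrt2\,r$ and
\[
\|V(z)-V(x)\|\le(\sqrt2\,r+2n\varrho B)\,\eta .
\]
Since $\rho_{ii}=0$, the Cauchy--Schwarz inequality gives $r^2\le2\varrho(n-1)\|s(x)\|\le\varrho n^{3/2}\|s(x)\|$. Therefore
\begin{align*}
E&\le\eta\big(n(1+2\varrho B)B\|V(x)\|+2Br^2\big)\\
&\le\eta\,n(1+2\varrho B\sqrt n)\big(B\|V(x)\|+\|s(x)\|\big)\le\lambda f(x),
\end{align*}
where the last step uses $M\ge M_0\ge n(1+2\varrho B\sqrt n)\dm$.

Lemma~\ref{lem:dS} now yields $\ddt S(z)\le-\delta\lambda G(x)$, so the nonnegative function $G(x(t))$ is integrable. It is also Lipschitz in $t$ by \eqref{eq:y} and \eqref{eq:z}, and thus it tends to zero. By Lemma~\ref{lem:G}, $S(x(t))\to0$. Since $(x_j\rho_{ji}(x))^2\le2\varrho S(x)$, \eqref{eq:y} gives $y(t)\to0$. The last paragraph of the proof of Theorem~\ref{thm:main} then gives \eqref{eq:goal}. \hfill$\blacksquare$

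\end{document}
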